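# How Much Data Can an Algorithm with Small Leave-One-Out Conditional Mutual Information Use?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best accuracy compatible with a given leave-one-out conditional mutual information (loo-CMI) when features outnumber samples. With a budget of $b$ nats, no algorithm does appreciably better than one that reads a random $1-e^{-b}$ fraction of its training set, or randomizes between such fractions. This holds for every bounded cost that is an average over weakly dependent features. With $n$ samples and $d$ effective features, the error is at most $3(n/d)^{1/3}$, uniformly in the cost and the budget. The result extends to learning an unknown distribution. For example, the best efficiency in high-dimensional Gaussian mean estimation is exactly $1-e^{-b}$. For linearized algorithms whose samples have unequal influence, the optimal trade-off is a reverse water-filling over samples. The main proof repeatedly guesses the held-out sample and replaces it.

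## 1 Introduction

Information-theoretic bounds guarantee generalization for algorithms that reveal little about their data. In the leave-one-out version of Rammal et al. [1] and Haghifam et al. [2], one of $n$ samples is withheld, and the bound depends on what the output reveals about its index. For a deterministic algorithm with continuous outputs, this information is typically the maximum, $\ln n$. Rammal et al. therefore add Gaussian noise adapted to the loss landscape, and they observe a trade-off between the resulting bound and accuracy.

We ask for the best trade-off over *all* algorithms. One candidate is to ignore data. An algorithm that reads $m$ random samples leaves $n-m$ candidates for the held-out index, so its loo-CMI is at most $\ln\frac{n}{n-m}$. Thus $b$ nats pay for a fraction $1-e^{-b}$ of the data. This looks wasteful, and in low dimension it is much better to use every sample and add noise. We show that in high dimension it cannot be improved.

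**Contributions.** We prove that every algorithm with loo-CMI $b$ has a random set of about $ne^{-b}$ samples, on a logarithmic average, about which it holds only $O(n)$ nats in total (Lemma 3.1). This is negligible per feature once $d\gg n$. We obtain the optimal trade-off, with its leading constant, for arbitrary nonlinear costs (Theorem 3.1). We then extend it to learning problems with an arbitrary bounded loss (Theorem 3.2). In both cases the answer is read off the ordinary learning curve. The condition $d\gg n$ has the right order (Section 4.3).

We also find the optimal randomization in the local model of [1], when the effective rank is large (Theorem 4.1). It deletes each sample with probability inversely proportional to its self-influence. Additive noise is unboundedly worse, whatever its covariance (Proposition 4.1).

## 2 Preliminaries

Throughout, $n\ge2$, logarithms are natural, and all spaces are standard Borel. We write $x_+=\max(x,0)$ and $\ln_+x=(\ln x)_+$. For $T\subseteq[n]$, the vectors $Z_T$ and $Z_{-T}$ list the samples inside and outside $T$. The conditional law of $X$ given $Y$ is $p_{X|Y}$.

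### 2.1 Problem Formulation

Let $Z^n\sim\mathcal P^n$, and let $U$ be independent and uniform on $[n]$. A randomized algorithm $\mathcal B$ outputs $W=\mathcal B(Z_{-U})$. Following [1], put $\text{loo-CMI}(\mathcal B,z^n)=I(W;U\mid z^n)$. We denote its mean by
$$\mathcal I(\mathcal B)=I(W;U\mid Z^n)=\ln n-H(U\mid W,Z^n).\tag{1}$$
For losses in $[0,1]$, Theorem 3.1 of [1] and Jensen's inequality bound the expected generalization gap by
$$\frac n{n-1}\sqrt{\mathcal I(\mathcal B)/2}.\tag{2}$$

Given a budget $0<b\le\ln n$, we seek the least cost of an algorithm with $\mathcal I(\mathcal B)\le b$.

### 2.2 The Subsampling Bound

**Lemma 2.1.** *Suppose $\mathcal B$ draws $M\in\{0,\dots,n-1\}$ independently of the data and reads only a uniformly random set of $M$ training samples. Then $\text{loo-CMI}(\mathcal B,z^n)\le\mathbb E\ln\frac n{n-M}$ for every $z^n$.*

Let $R(m)\in[0,1]$ be the cost attainable after reading $m$ samples. By Lemma 2.1, a budget $b$ suffices for the cost
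$$R^*(b)=\min\Big\{\mathbb E R(M):\ \mathbb E\ln\frac n{n-M}\le b\Big\},$$
where the minimum is over laws of $M$. The function $R^*:[0,\infty)\to[0,1]$ is convex and nonincreasing. Writing $b$ as a convex combination of $0$ and $(1+\varepsilon)b$ gives
$$R^*((1+\varepsilon)b)\ge R^*(b)-\varepsilon.\tag{3}$$
The constraint implies $\mathbb EM\le n(1-e^{-b})$ by Jensen's inequality. Hence, if $R$ extends to a convex nonincreasing function,
$$R\big(n(1-e^{-b})\big)\le R^*(b)\le R\big(\lfloor n(1-e^{-b})\rfloor\big).\tag{4}$$

## 3 The Price of Leave-One-Out Conditional Mutual Information

A small loo-CMI means that many samples, taken one at a time, could have been held out. Our main tool turns this into a statement about many samples at once.

**Lemma 3.1 (Hidden set).** *For every algorithm $\mathcal B$, distribution $\mathcal P$ and integer $t\ge1$, there is a random set $T\subseteq[n]$, jointly distributed with $(W,U,Z^n)$, such that $U\in T$ and*
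$$\mathbb E\ln\frac n{|T|}\le\mathcal I(\mathcal B)+\frac{n\ln2}t,\tag{5}$$
$$\mathbb E\,\mathrm{KL}\big(p_{Z_T|W,U,T,Z_{-T}}\,\big\|\,\mathcal P^{|T|}\big)\le t\,\mathcal I(\mathcal B).\tag{6}$$

The coefficient of $\mathcal I(\mathcal B)$ in (5) is one, which is why our constants are exact.

### 3.1 The Optimal Trade-Off

Let $\phi_1,\dots,\phi_N:\mathcal Z\to\mathcal X$ be feature maps. We apply them to vectors of samples entrywise, and write $\phi_jQ$ for the image of a law $Q$.

**Definition 3.1.** *The features are $d$-spread under $\mathcal P$ if, for every law $Q$ on $\mathcal Z$,*
$$\frac1N\sum_{j=1}^N\mathrm{KL}(\phi_jQ\,\|\,\phi_j\mathcal P)\le\frac1d\,\mathrm{KL}(Q\,\|\,\mathcal P).$$

Independent features are $N$-spread. More generally, suppose $\mathbb E\prod_jf_j(\phi_j(Z))\le\prod_j\|f_j(\phi_j(Z))\|_q$ for all $f_j\ge0$. Then the features are $(N/q)$-spread, by the duality in [15]. This Hölder inequality holds for jointly Gaussian features whose correlation matrix has norm at most $q$ [16]. It also holds for functions of independent variables when each variable enters at most $q$ features [17].

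Consider outputs $W=(W_1,\dots,W_N)$ with entries in a countable set $\mathcal W$. Real outputs can be rounded, which does not increase loo-CMI. Let $c_j:\mathcal W\times\mathcal X^{n-1}\to[0,1]$ be symmetric in its $n-1$ data arguments, and define
$$\mathrm{cost}(\mathcal B)=\frac1N\sum_j\mathbb E\,c_j\big(W_j,\phi_j(Z_{-U})\big).$$
The cost may be a training error. It may also be the distance to the output of a deterministic feature-wise algorithm that we wish to randomize. The best cost after reading $m$ samples is
$$R(m)=\frac1N\sum_j\mathbb E\,\rho_j(\phi_j(Z^m)),\qquad \rho_j(x^m)=\inf_{w\in\mathcal W}\mathbb E\,c_j\big(w,x^m,\phi_j(Z_{m+1}),\dots,\phi_j(Z_{n-1})\big).$$

**Theorem 3.1.** *If the features are $d$-spread, then for all $0<b\le\ln n$,*
$$R^*(b)-3\Big(\frac nd\Big)^{1/3}\le\inf_{\mathcal I(\mathcal B)\le b}\mathrm{cost}(\mathcal B)\le R^*(b).$$

Only the cost is required to decompose over features. The algorithm may process all features jointly, use data-dependent noise, and know $\mathcal P$. The upper bound comes from Lemma 2.1, so the theorem also holds when the budget is imposed on every $z^n$.

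### 3.2 Extension to an Unknown Distribution

Now let $\theta_1,\dots,\theta_d$ be drawn independently from a prior $\pi$. Given $\theta$, samples have law $\mathcal P_\theta=P_{\theta_1}\otimes\dots\otimes P_{\theta_d}$. The algorithm does not see $\theta$, and $\mathcal I(\mathcal B)$ includes the average over $\theta$. For a loss $\ell$ with values in $[0,1]$ and outputs in $\mathcal W^d$, put
$$\mathrm{risk}(\mathcal B)=\frac1d\sum_j\mathbb E\,\ell(W_j,\theta_j).$$
In this setting $R(m)$ denotes the Bayes risk of one coordinate after $m$ observations.

**Definition 3.2.** *Let $\vartheta\sim\pi$ and, given $\vartheta$, let $X^n\sim P_\vartheta^n$. The model is $\Lambda$-regular, with $\Lambda\ge1$, if for all $0\le m<n$ and all bounded $\psi=\psi(X^n)$,*
$$\mathbb E\operatorname{Var}(\psi\mid X^m)\le\Lambda\,\frac{n+1}{m+1}\,\mathbb E\operatorname{Var}(\psi\mid X^m,\vartheta).$$

**Lemma 3.2.** *The following models are $\max(1,1/\alpha)$-regular for every $n$:*

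1. *$P_\vartheta=\mathcal N(\vartheta,1)$ with prior $\mathcal N(0,1/\alpha)$;*
2. *distributions on a finite alphabet of any size, with any Dirichlet prior of total mass $\alpha$.*

**Theorem 3.2.** *For every $\Lambda$-regular model, every loss in $[0,1]$ and all $0<b\le\ln n$,*
$$R^*(b)-9\Big(\frac{\Lambda n}{d\min(b,1)}\Big)^{1/4}\le\inf_{\mathcal I(\mathcal B)\le b}\mathrm{risk}(\mathcal B)\le R^*(b).$$

## 4 Computing the Trade-Off

### 4.1 Two Closed Forms

**Corollary 4.1.** *Fix $b>0$, let $n\to\infty$ and $d/n\to\infty$, and consider algorithms with $\mathcal I(\mathcal B)\le b$.*

1. *Let $\theta\sim\mathcal N(0,I_d)$ and $Z_i\sim\mathcal N(\theta,I_d)$. Then*
$$\inf_{\mathcal B}\ \frac nd\,\mathbb E\|W-\theta\|^2\longrightarrow\frac1{1-e^{-b}}.$$
2. *Let $Z_i\sim\mathcal N(0,I_d)$. The least expected fraction of coordinates in which $W$ differs from $\operatorname{sign}(\sum_{i\ne U}Z_i)$ tends to*
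$$\frac1\pi\arcsin\big(e^{-b/2}\big).$$

In the first part, the unconstrained optimum is $1$. Every asymptotically efficient estimator therefore has loo-CMI tending to infinity. An estimator for which (2) is below one has limiting efficiency at most $1-e^{-2}<0.87$. If (2) is below $0.1$, its limiting efficiency is less than $0.02$.

### 4.2 Geometry-Aware Deletion

Section 4.5 of [1] linearizes training through influence functions. We take the linear model $\mathcal A(z^{n-1})=w_0+\sum_ig(z_i)$ as exact, with $\mathbb Eg(Z)=0$. Distortion is measured in the norm of a fixed positive definite Hessian $H$. The *self-influence* of a sample is $a(z)=g(z)^THg(z)$.

We change coordinates so that $w_0=0$ and $H$ is the identity. Assume $0<\mathbb Ea<\infty$, and put
$$\bar a=\mathbb Ea,\qquad\kappa=\|\mathbb E\,gg^T\|_{\rm op},\qquad r=\bar a/\kappa,\qquad D(\mathcal B)=\frac1n\,\mathbb E\|W-\mathcal A(Z_{-U})\|^2.$$
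Outputs are now real vectors. The effective rank $r$ replaces $d$, and no feature structure or higher moment is needed. For $\lambda>0$ let
$$b_\lambda=\mathbb E\ln_+\frac{a(Z)}\lambda,\qquad D_\lambda=\mathbb E\min(a(Z),\lambda).$$
Every positive budget equals $b_\lambda$ for some $\lambda$.

**Theorem 4.1.** *For every $\lambda>0$,*
$$D_\lambda-\bar a\Big(\frac1n+18\sqrt{\frac nr}\Big)\le\inf_{\mathcal I(\mathcal B)\le b_\lambda}D(\mathcal B)\le D_\lambda.$$
*The upper bound is achieved by deleting each training sample $z$ independently with probability $\delta(z)=\min(1,\lambda/a(z))$ and replacing its contribution by $\mathbb E[\delta g]/\mathbb E\delta$.*

These formulas have the form of classical reverse water-filling, with the self-influences of samples in place of the eigenvalues of a covariance. For constant $a$, they give distortion $\bar ae^{-b}$ at budget $b$. Additive noise cannot approach this, even at the distortion $\bar a$, which suffices to ignore the data entirely.

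**Proposition 4.1.** *Suppose $a$ is constant. Let $W=\mathcal A(Z_{-U})+G$, where $G$ has any law and is independent of $(Z^n,U)$. If $D(\mathcal B)\le\bar a$, then*
$$\mathcal I(\mathcal B)\ge-\ln\Big(\frac{4(n+1)}r+\frac2n\Big).$$

### 4.3 The Role of the Assumptions

**Dimension.** In Corollary 4.1(2), add $\mathcal N(0,s(n-1)I_d)$ noise before taking signs. Comparing the noisy sum with a Gaussian centered at $\sum_{i=1}^nZ_i$ gives $\mathcal I(\mathcal B)\le d/(2s(n-1))$. The cost is $\frac1\pi\arctan\sqrt s$. If $d/n\to0$, both vanish for $s=\sqrt{d/n}$. So the conclusion of Theorem 3.1 fails for $d\ll n$.

**Regularity.** Let $\vartheta$ be uniform on $\mathbb F_2^{\lfloor n/2\rfloor}$. Observe $(x,\langle x,\vartheta\rangle)$ for uniform $x$, use the loss $\mathbf 1\{w\ne\vartheta\}$, and take $d=n^2$. Except with probability at most $nd\,2^{1-n/2}$, every leave-one-out training set determines $\theta$. Gaussian elimination therefore has vanishing risk and vanishing loo-CMI. However, $R(m)\ge1/2$ for $m<\lfloor n/2\rfloor$. So Theorem 3.2 needs a condition on the model.

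**Scope.** We do not determine the curve when $d/n$ has a finite positive limit. Our lower bounds concern the mean loo-CMI of the output being scored. They do not automatically pass to the smaller functional quantity of [1].

## 5 Related Work

Conditional mutual information was introduced in [3], and its leave-one-out form in [1,2]. For interpolating learners, [2] shows that loo-CMI is at least the risk times $\ln n$. That lower bound comes from the generalization gap, whereas ours also apply to algorithms that generalize well. Lu et al. [4] develop leave-$m$-out bounds and compute the loo-CMI of the Bernoulli sample mean.

The closest results are the accuracy–information trade-offs for the paired CMI of [3]. Attias et al. [5] prove lower bounds for particular convex problems in dimension $\Omega(n^2\log n)$, and match their order by subsampling. Lemma 2.1 is the leave-one-out form of that upper bound. Voitovych et al. [6] prove tracing results in nearly linear dimension, and Yueksel [7] treats loss-difference CMI for $d\gtrsim n$. These works use fingerprinting identities and hold up to constant factors. Paired CMI is also capped at one bit per sample, so such bounds do not describe the divergence in Corollary 4.1(1). Lower bounds on memorization through data processing inequalities appear in [8,9]. To our knowledge, no earlier work gives the exact trade-off for loo-CMI.

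Gaussian noise covariances are optimized for generalization in [10] and for PAC privacy in [11]. The membership leakage of noisy and subsampled means is computed in [12], and non-uniform subsampling for privacy is studied in [13]. These papers analyze given families of mechanisms, while our converses cover all algorithms.

Several proof ingredients are borrowed. The chain in Lemma 3.1 is a Gibbs sampler, and the lemma's conclusion resembles presampling in cryptography [18]. Dividing an information budget among coordinates is the standard direct-sum method [19]. The correlations in Lemma 3.2 are classical [20,21]. Theorem 4.1 uses the inner-product statistic of tracing attacks [14] and a cut-norm estimate in the style of [22].

## 6 Proofs

### 6.1 Proof of Lemma 2.1

We must bound the loo-CMI by $\mathbb E\ln\frac n{n-M}$. Fix $z^n$, and let $S\subseteq[n]\setminus\{U\}$ be the set that is read. Given $S$, the output is independent of $U$. For any law $Q$ on sets,
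$$I(W;U\mid z^n)\le I(S;U\mid z^n)\le\frac1n\sum_u\mathrm{KL}(p_{S|z^n,u}\,\|\,Q).\tag{7}$$
Take $Q$ to be the law of a uniform $M$-subset of $[n]$. On sets of size $m$ that avoid $u$, the likelihood ratio is $\binom nm/\binom{n-1}m=n/(n-m)$. ∎

### 6.2 Proof of Lemma 3.1

We construct a set $T\ni U$ satisfying (5) and (6). Write $\mathcal I=\mathcal I(\mathcal B)$, and let $p(\cdot\mid w,z^n)$ be the posterior law of $U$.

Draw $(W,X^{(0)})$ with the law of $(W,Z^n)$. Independently draw $Y=(Y_1,\dots,Y_t)\sim\mathcal P^t$. For $s=1,\dots,t$:

1. draw $U_s\sim p(\cdot\mid W,X^{(s-1)})$ using fresh randomness;
2. form $X^{(s)}$ from $X^{(s-1)}$ by replacing entry $U_s$ with $Y_s$.

**Stationarity.** Suppose $(W,X^{(s-1)})$ has the law of $(W,Z^n)$. Then $(W,U_s,X^{(s-1)})$ has the law of $(W,U,Z^n)$. Under that law, $Z_U\sim\mathcal P$ is independent of $(W,U,Z_{-U})$. Since $Y_s$ is independent of $(W,U_s,X^{(s-1)})$, the triple $(W,U_s,X^{(s)})$ has the same law. By induction this holds for every $s$. We may therefore set
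$$U=U_t,\qquad Z^n=X^{(t)},\qquad T=\{U_1,\dots,U_t\}.$$

Write $\mathbf U=(U_1,\dots,U_t)$. Given $W,X^{(0)},Y$ and $U_1,\dots,U_{s-1}$, the index $U_s$ has law $p(\cdot\mid W,X^{(s-1)})$. The chain rule, stationarity and (1) give
$$H(\mathbf U\mid W,X^{(0)},Y)=t(\ln n-\mathcal I).\tag{8}$$

**The set is large.** Given $T$, the sequence $\mathbf U$ takes at most $|T|^t$ values. Therefore
$$t(\ln n-\mathcal I)\le H(\mathbf U)=H(T)+H(\mathbf U\mid T)\le n\ln2+t\,\mathbb E\ln|T|.$$
This is (5).

**The set is hidden.** Put $V=(W,X^{(0)},\mathbf U)$. Since $Y$ is independent of $(W,X^{(0)})$, (8) gives
$$\mathbb E\,\mathrm{KL}(p_{Y|V}\,\|\,\mathcal P^t)=I(Y;\mathbf U\mid W,X^{(0)})\le t\ln n-t(\ln n-\mathcal I)=t\mathcal I.$$
For $i\in T$ we have $Z_i=Y_s$, where $s$ is the last time at which $U_s=i$. Given $V$, the vector $Z_T$ thus consists of fixed, distinct entries of $Y$. Data processing gives $\mathbb E\,\mathrm{KL}(p_{Z_T|V}\|\mathcal P^{|T|})\le t\mathcal I$.

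Finally, $Z_{-T}=X^{(0)}_{-T}$, so $(W,U,T,Z_{-T})$ is a function of $V$. Convexity of KL gives (6). ∎

We will use the lemma with $\mathcal I\le b\le\ln n$, with $0<\varepsilon\le1/2$, and with $t=\lceil n\ln2/(\varepsilon b)\rceil$. Since $\ln n\le n/e$, this choice gives
$$\mathcal I+\frac{n\ln2}t\le(1+\varepsilon)b,\qquad t\mathcal I\le\frac{n\ln2}\varepsilon+\ln n\le\frac n\varepsilon.\tag{9}$$

### 6.3 Proof of Theorem 3.1

The upper bound follows from Lemma 2.1, with each $W_j$ a near-minimizer in the definition of $\rho_j$. We must show that $\mathcal I(\mathcal B)\le b$ implies $\mathrm{cost}(\mathcal B)\ge R^*(b)-3\varepsilon$, where $\varepsilon=(n/d)^{1/3}$. We may assume $\varepsilon\le1/3$.

**Lemma 6.1.** *For $d$-spread features, every law $Q$ on $\mathcal Z^k$, and all $F_j:\mathcal X^k\to[0,1]$,*
$$\frac1N\sum_j\big|\mathbb E_QF_j\circ\phi_j-\mathbb E_{\mathcal P^k}F_j\circ\phi_j\big|\le\sqrt{\frac{\mathrm{KL}(Q\,\|\,\mathcal P^k)}{2d}}.$$

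*Proof.* Let $Y\sim Q$. By the chain rule and convexity,
$$\mathrm{KL}\big(p_{\phi_j(Y)}\,\|\,(\phi_j\mathcal P)^k\big)\le\sum_{s=1}^k\mathbb E\,\mathrm{KL}\big(p_{\phi_j(Y_s)|Y_1,\dots,Y_{s-1}}\,\|\,\phi_j\mathcal P\big).$$
Average over $j$ and apply Definition 3.1 to each conditional law of $Y_s$. The result is at most $\mathrm{KL}(Q\|\mathcal P^k)/d$. Pinsker's and Jensen's inequalities finish the proof. ∎

Take $T$ from Lemma 3.1, with $t$ as in (9), and condition on $(W,U,T,Z_{-T})$. The training set consists of $Z_{-T}$ and $Z_{T\setminus\{U\}}$. If $Z_T$ had law $\mathcal P^{|T|}$, the conditional mean of $c_j$ would be at least $\rho_j(\phi_j(Z_{-T}))$, by symmetry of $c_j$. Apply Lemma 6.1 to the actual conditional law of $Z_T$. With (6), (9) and Jensen's inequality, this gives
$$\mathrm{cost}(\mathcal B)\ge\frac1N\sum_j\mathbb E\,\rho_j(\phi_j(Z_{-T}))-\sqrt{\frac n{2\varepsilon d}}.$$

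Next condition on $T$ alone. We have $\mathbb E\,\mathrm{KL}(p_{Z^n|T}\|\mathcal P^n)=I(Z^n;T)\le n\ln2$. Lemma 6.1 now gives
$$\frac1N\sum_j\mathbb E\,\rho_j(\phi_j(Z_{-T}))\ge\mathbb E\,R(n-|T|)-\sqrt{\frac{n\ln2}{2d}}.$$
By (5), (9) and (3),
$$\mathbb ER(n-|T|)\ge R^*((1+\varepsilon)b)\ge R^*(b)-\varepsilon.$$
Each of the two square roots is at most $\varepsilon$. ∎

### 6.4 Proof of Lemma 3.2

We check Definition 3.2 for both models. Condition throughout on $X^m$, and put $k=n-m$. It suffices to show
$$\operatorname{Var}\big(\mathbb E[\psi\mid\vartheta]\big)\le\frac k{n+\alpha}\operatorname{Var}\psi.\tag{10}$$
The law of total variance then gives the required inequality with the constant $\frac{n+\alpha}{m+\alpha}\le\max(1,1/\alpha)\frac{n+1}{m+1}$.

In the Gaussian model, the mean of the remaining $k$ observations is sufficient. It is jointly Gaussian with $\vartheta$, with squared correlation $k/(n+\alpha)$. The maximal correlation of a bivariate Gaussian equals its absolute correlation [20], which gives (10).

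In the Dirichlet model, consider the Markov operator that draws $\vartheta$ given the remaining observations $x^k$, and then draws $k$ new observations. It is self-adjoint on a finite-dimensional space. On centered functions, its quadratic form is the left side of (10).

The new observations come from a Pólya urn that starts with base mass $m+\alpha$ and one unit ball for each $x_i$. Each draw descends from a given unit ball with probability $1/(n+\alpha)$. Under the coupling that fixes these ancestries, changing one $x_i$ changes $k/(n+\alpha)$ draws on average. The operator therefore multiplies Hamming Lipschitz constants by at most this factor. So every nonconstant eigenfunction has eigenvalue at most $k/(n+\alpha)$, which proves (10). ∎

### 6.5 Proof of Theorem 3.2

The upper bound again follows from Lemma 2.1. Put $b_1=\min(b,1)$ and $\varepsilon=(\Lambda n/(db_1))^{1/4}$. We must show that $\mathcal I(\mathcal B)\le b$ implies $\mathrm{risk}(\mathcal B)\ge R^*(b)-9\varepsilon$. We may assume $\varepsilon\le1/9$.

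**The hidden set.** Run the construction of Lemma 3.1 conditionally on $\theta$, using the $t$ of (9) for every $\theta$. Inequalities (5) and (6) are affine in $\mathcal I$, so we may average them over $\theta$.

Put $\eta=\varepsilon b_1$. Let $S$ consist of the $\min(|T|,n-\lfloor\eta n\rfloor)$ smallest elements of $T$. Then
$$\mathbb E\ln\frac n{|S|}\le(1+\varepsilon)b-\ln(1-\eta)\le(1+3\varepsilon)b,\qquad\frac{n+1}{n-|S|+1}\le\frac2\eta.\tag{11}$$

**Two information bounds.** Let $\xi^j$ be the vector of $j$-th coordinates of the $n$ samples, and let $V=(W,T)$. Define
$$\beta_j=I(V;\theta_j\mid\xi^j),\qquad\gamma_j=\mathbb E\,\mathrm{KL}\big(p_{\xi^j_T|\theta_j,V,\xi^j_{-T}}\,\big\|\,P_{\theta_j}^{|T|}\big).$$
KL relative to a product measure is at least the sum of the marginal divergences. Together with (6), (9) and convexity, this gives $\sum_j\gamma_j\le n/\varepsilon$.

Given $(Z^n,W)$, the parameters $\theta_j$ are independent, and the law of $\theta_j$ depends only on $\xi^j$. Therefore
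$$\beta_j\le I(Z^n,W,T;\theta_j\mid\xi^j)=I(T;\theta_j\mid Z^n,W),$$
and $\sum_j\beta_j\le I(T;\theta\mid Z^n,W)\le n\ln2$.

**Removing the dependence on the parameter.** Fix $j$ and write $(\vartheta,\xi)=(\theta_j,\xi^j)$. Let $\mu$ be the law of $(\vartheta,\xi)$. For each fixed value $v=(w,T)$, with its associated set $S$, define
$$f=\Pr(V=v\mid\vartheta,\xi),\qquad f_1=\mathbb E_\mu[f\mid\xi],\qquad f_2=\mathbb E_\mu[f\mid\vartheta,\xi_{-T}],\qquad h=\mathbb E_\mu\big[\sqrt{f_1}\mid\xi_{-S}\big].$$
Norms and integrals below refer to $\mu$ times counting measure on $v$. The functions $f,f_1,f_2$ are probability densities, with $\mathrm{KL}(f\|f_1)=\beta_j$ and $\mathrm{KL}(f\|f_2)=\gamma_j$. Squared Hellinger distance is at most KL, so
$$\|\sqrt f-\sqrt{f_1}\|_2\le\sqrt{\beta_j},\qquad\|\sqrt f-\sqrt{f_2}\|_2\le\sqrt{\gamma_j}.$$

For each $v$, apply regularity to $\sqrt{f_1}$, conditioning on $\xi_{-S}$. This is allowed by exchangeability. Since $\sqrt{f_2}$ is a function of $(\vartheta,\xi_{-S})$, its squared distance from $\sqrt{f_1}$ bounds the mean conditional variance on the right of Definition 3.2. Summing over $v$ and using (11), we obtain
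$$\|\sqrt{f_1}-h\|_2^2\le\frac{2\Lambda}\eta\,\|\sqrt{f_1}-\sqrt{f_2}\|_2^2.$$
Also $\|h\|_2\le1$. The Cauchy–Schwarz and triangle inequalities give
$$\int|f-h^2|\le2\|\sqrt f-h\|_2\le2\sqrt{\frac{2\Lambda}\eta}\big(2\sqrt{\beta_j}+\sqrt{\gamma_j}\big)=:\Delta_j.$$
By the two information bounds and the choice of $\varepsilon$,
$$\frac1d\sum_j\Delta_j\le2\sqrt2\,\big(2\varepsilon^{3/2}+\varepsilon\big)\le5\varepsilon.$$

**Comparison with the Bayes risk.** For a fixed set $S$, let $\rho(\xi_{-S})=\inf_{w'\in\mathcal W}\mathbb E_\mu[\ell(w',\vartheta)\mid\xi_{-S}]$. For each $v$, the function $h$ depends only on $\xi_{-S}$. Hence
$$\int h^2\big(\ell(w_j,\vartheta)-\rho(\xi_{-S})\big)\ge0.$$
The bracket lies in $[-1,1]$. Replacing $h^2$ by $f$ therefore gives
$$\mathbb E\,\ell(W_j,\theta_j)\ge\mathbb E\,\rho(\xi^j_{-S})-\Delta_j\ge\mathbb E\,R(n-|S|)-\sqrt{I(T;\xi^j)/2}-\Delta_j,$$
where the last step is Pinsker's inequality.

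The columns $\xi^j$ are independent, so $\sum_jI(T;\xi^j)\le n\ln2$. The square roots thus average to at most $\sqrt{n/d}\le\varepsilon$. Finally, (11) and (3) give $\mathbb ER(n-|S|)\ge R^*(b)-3\varepsilon$. The errors total $9\varepsilon$. ∎

### 6.6 Proof of Corollary 4.1

**Part 1.** The claimed limit is $1/(1-e^{-b})$. For the upper bound, read $m=\lfloor n(1-e^{-b})\rfloor$ samples and output the posterior mean. Its normalized error is $n/(m+1)$.

For the lower bound, fix $L>0$ and use the loss $\min(n(w-\vartheta)^2,L)/L$. Rounding outputs to a fine grid changes this loss arbitrarily little, so Theorem 3.2 applies with $\Lambda=1$. The posterior is Gaussian with variance $1/(m+1)$. By symmetry and unimodality, its mean minimizes the expected loss. Thus, for $G\sim\mathcal N(0,1)$,
$$L\,R(m)\ge\mathbb E\min\Big(\frac{nG^2}{m+1},L\Big)\ge\mathbb E\,\frac{G^2}{(m+1)/n+G^2/L}.$$
The last expression is convex and decreasing in $m$. By the argument for (4) and Theorem 3.2, the lower limit of the normalized error is at least $\mathbb E[G^2/(1-e^{-b}+G^2/L)]$. Let $L\to\infty$.

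**Part 2.** The claimed limit is $\Psi(b)=\frac1\pi\arcsin(e^{-b/2})$. After $m$ samples, the best guess is the sign of the partial sum. Its correlation with the full sum is $\sqrt{m/(n-1)}$, so
$$R(m)=\frac1\pi\arccos\sqrt{\frac m{n-1}}=\Psi\Big(\ln\frac n{n-m}\Big)+o(1)$$
uniformly in $m$. Since $\Psi$ is convex and decreasing, $R^*(b)\ge\Psi(b)-o(1)$. The choice $m=\lfloor n(1-e^{-b})\rfloor$ gives the matching upper bound. Apply Theorem 3.1. ∎

### 6.7 Proof of Theorem 4.1

We show that distortion $D_\lambda$ is achievable with budget $b_\lambda$, and optimal up to the stated error. Write $g_i=g(Z_i)$ and $a_i=\|g_i\|^2$.

**Upper bound.** Put $v=\mathbb E[\delta g]/\mathbb E\delta$. The error is a sum of $n-1$ independent centered vectors. Each has second moment $\mathbb E[\delta\|g-v\|^2]\le\mathbb E[\delta a]=D_\lambda$.

Given $z^n$, the output is determined by the set $S$ consisting of $U$ and the deleted indices. Let $Q$ include each $i\in[n]$ independently with probability $\delta(z_i)$. Then $p_{S|z^n,u}$ is $Q$ conditioned on $u\in S$. As in (7),
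$$\text{loo-CMI}(\mathcal B,z^n)\le\frac1n\sum_u\ln\frac1{\delta(z_u)},$$
and the right side has mean $b_\lambda$.

**Lower bound.** We may assume $\sqrt{n/r}\le1/18$ and $D(\mathcal B)\le\bar a$, since otherwise the claim follows from $D_\lambda\le\bar a$. We first control the cross terms.

**Lemma 6.2.** *Let $\Gamma=\mathbb E\max_{S\subseteq[n]}\sum_{i,j\in S,\,i\ne j}\langle g_i,g_j\rangle$. If $n/r\le1/4$, then $\Gamma\le4n\bar a\sqrt{n/r}$.*

*Proof.* Clearly $0\le\Gamma<\infty$. Put $v_S=\sum_{i\in S}g_i$, so that $\mathbb E\max_S\|v_S\|^2\le n\bar a+\Gamma$. Let $J$ be an independent uniform subset of $[n]$. Each ordered pair $i\ne j$ lies in $J\times J^c$ with probability $1/4$. Hence
$$\Gamma\le4\,\mathbb E\max_{S\subseteq J}\sum_{j\notin J}\langle v_S,g_j\rangle_+.$$
For fixed $v$ we have $\mathbb E\langle v,g\rangle_+\le\sqrt\kappa\,\|v\|/2$, because $g$ is centered.

Let $Y=\sum_{j\notin J}\epsilon_jg_j$, with independent uniform signs $\epsilon_j$. Conditionally on $J$ and $(g_i)_{i\in J}$, apply symmetrization and the contraction inequality for the 1-Lipschitz map $x\mapsto x_+$ [23]. For fixed $J$, the expected maximum is then at most
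$$\frac{|J^c|\sqrt\kappa}2\,\mathbb E\max_S\|v_S\|+2\,\mathbb E\max_{S\subseteq J}\langle v_S,Y\rangle.$$
The second term equals $2\sum_{i\in J}\mathbb E\langle g_i,Y\rangle_+\le|J|\sqrt{\kappa n\bar a}$. Averaging over $J$ gives
$$\Gamma\le n\sqrt\kappa\big(\sqrt{n\bar a+\Gamma}+2\sqrt{n\bar a}\big).$$
So $x=\Gamma/(n\bar a)$ satisfies $x\le\sqrt{n/r}\,(3+x/2)$, which proves the lemma. ∎

Put $s_i=\langle W,g_i\rangle$ and $\sigma=2\bar a\sqrt{n/r}$. The assumption on $D(\mathcal B)$ gives $\mathbb E\|W\|^2\le4n\bar a$. Since $Z_U$ is independent of $W$, we have $\mathbb Es_U^2\le\sigma^2$.

Expand $\|W-v_S\|^2\ge0$ for $S=\{i\ne U:2s_i>a_i\}$. This gives $\mathbb E\|W\|^2\ge\mathbb E\sum_{i\ne U}(2s_i-a_i)_+-\Gamma$. Consequently,
$$nD(\mathcal B)=\mathbb E\|W\|^2+\mathbb E\sum_{i\ne U}(a_i-2s_i)\ge\mathbb E\sum_{i\ne U}(a_i-2s_i)_+-\Gamma.\tag{12}$$

Let $F_i$ be positive functions of $(W,Z^n)$, with average $\bar F=\frac1n\sum_iF_i$. Bounding the entropy in (1) by the cross-entropy with respect to $F_i/(n\bar F)$ gives
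$$\mathcal I(\mathcal B)\ge\mathbb E\ln(F_U/\bar F).\tag{13}$$
Choose $F_i=(a_i-2s_i)_++(\lambda-a_i)_++2\sigma$. By (12) and $\mathbb E(a_U-2s_U)_+\le\bar a+2\sigma$,
$$\mathbb E\bar F\le D(\mathcal B)+\frac{\Gamma+\bar a}n+\lambda-D_\lambda+3\sigma.\tag{14}$$

Let $c=\max(a_U,\lambda)$. Then $\lambda\le c\le F_U+2|s_U|$ and $F_U\ge2\sigma$, so
$$\lambda\ln\frac c{F_U}\le\frac{2\lambda|s_U|}{F_U}\le2|s_U|+\frac{2s_U^2}\sigma.$$
The right side has mean at most $4\sigma$, and $\mathbb E\ln(c/\lambda)=b_\lambda$. Using $\lambda\ln(\bar F/\lambda)\le\bar F-\lambda$ in (13), and then (14), we obtain
$$D(\mathcal B)+\lambda\mathcal I(\mathcal B)\ge D_\lambda+\lambda b_\lambda-7\sigma-\frac{\Gamma+\bar a}n.$$
Lemma 6.2 and $\mathcal I(\mathcal B)\le b_\lambda$ finish the proof. ∎

### 6.8 Proof of Proposition 4.1

We bound the loo-CMI of additive noise from below through (13). Put $\tau^2=(n+1)\kappa\bar a$ and
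$$x_i=\Big\langle\sum_{l=1}^ng_l-W,\ g_i\Big\rangle=\langle g_U-G,g_i\rangle,\qquad F_i=x_i^2+\tau^2.$$
By assumption $\mathbb E\|G\|^2\le n\bar a$. Given $U\ne i$, independence shows that $x_i$ has second moment at most $\tau^2$. Also $x_U=\bar a-\zeta$, where $\zeta=\langle G,g_U\rangle$ is centered and $\mathbb E\zeta^2\le\tau^2$. Thus $\mathbb E\bar F\le2\tau^2+\bar a^2/n$.

By Cauchy–Schwarz, $\bar a^2=(x_U+\zeta)^2\le F_U(1+\zeta^2/\tau^2)$. Jensen's inequality gives $\mathbb E\ln F_U\ge\ln(\bar a^2/2)$. Therefore
$$\mathcal I(\mathcal B)\ge\mathbb E\ln F_U-\ln\mathbb E\bar F\ge-\ln\Big(\frac{4(n+1)}r+\frac2n\Big).\qquad∎$$
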